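# On the Convergence Rate of Regularized Optimal Times for the Wave Equation and the Regularity of Its Adjoint States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the optimal time of the Kunisch–Wachsmuth regularization of time optimal control of the wave equation converges. The target is assumed to have $H^2\times H^1$ regularity, and the system to be observable in the optimal time. We prove that every adjoint state is at least as regular as the initial state, up to one derivative. For almost every control bound, this bounds the error by an explicit modulus of the initial state. The bound is two-sided if the control region is open and the adjoint state never vanishes on it. For control on the whole domain, target zero and data of exact order $\sigma\in(0,1]$, we determine the rate for every control bound: it is either $\varepsilon^\sigma$ or $\varepsilon^{\sigma/(1+\sigma+\sigma^2)}$, and both occur.

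**Keywords.** Time optimal control, wave equation, penalization, convergence rates, transversality condition, regularity of adjoint states.

## 1 Introduction

We consider the minimal time problem

$$
(P)\qquad
\begin{cases}
\min\ \tau\quad\text{subject to }\tau\ge0,\\
y_{tt}-\Delta y=\chi_\omega u\ \text{ in }(0,\tau)\times\Omega,\qquad y=0\ \text{ on }\partial\Omega,\\
(y,y_t)(0)=y_0,\qquad (y,y_t)(\tau)=z,\\
\|u(t)\|_{L^2(\omega)}\le\gamma\ \text{ for a.e. }t.
\end{cases}
$$

The domain $\Omega\subset\mathbb R^n$ is bounded, $\omega\subset\Omega$ is measurable and $\gamma>0$. The states $y_0=(y_1,y_2)$ and $z$ lie in $H^1_0(\Omega)\times L^2(\Omega)$. Kunisch and Wachsmuth [9, 10] drop the terminal constraint and solve instead

$$
(P_\varepsilon)\qquad \min\ \ \tau+\frac\varepsilon2\int_0^\tau\|u(t)\|^2_{L^2(\omega)}\,dt+\frac1{2\varepsilon}\|(y,y_t)(\tau)-z\|^2_{L^2\times H^{-1}}
$$

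under the remaining constraints. They prove that the optimal times $\tau_\varepsilon$ converge to the optimal time $T$ of $(P)$. The experiments in [10] showed the order $\varepsilon$ in two examples with $\omega=\Omega$, and the order $\sqrt\varepsilon$ in one with $\omega\ne\Omega$. We ask what determines this order.

Let $(\mu_k^2,e_k)$ be the Dirichlet eigenpairs of $-\Delta$, with $(e_k)$ orthonormal in $L^2(\Omega)$, and put

$$
\rho(\varepsilon)=\varepsilon+\sum_k\min(1,\varepsilon\mu_k^2)\big(\mu_k^2(y_1,e_k)^2+(y_2,e_k)^2\big).
$$

Roughly, $\rho(\varepsilon)\asymp\varepsilon^\sigma$ means that $y_0$ has $\sigma$ derivatives beyond finite energy, boundary conditions included. Call $(P)$ *normal* if the strict transversality condition of [9] holds. Suppose that $z$ lies in the domain of the wave generator and that the system is observable in time $T$. We prove the following.

1. Every adjoint state is at least as regular as $y_0$, up to one derivative (Theorem 3.2).
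2. The problem is normal for almost every $\gamma$, and then $|T-\tau_\varepsilon|\le C\rho(\varepsilon)$ (Proposition 2.2, Theorem 4.1).
3. The quotient $(T-\tau_\varepsilon)/\varepsilon$ has a limit in $(0,\infty]$. If $y_0$ is in the domain of the generator, the limit is finite exactly in the normal case (Theorem 4.2).
4. If $\omega$ is open and some adjoint state has a nonzero restriction to $\omega$ at every time in $[0,T]$, then $T-\tau_\varepsilon\ge c\rho(\varepsilon)$ (Theorem 4.5).
5. If $\omega=\Omega$, $z=0$ and $\rho(\varepsilon)\asymp\varepsilon^\sigma$, then the error has exact order $\varepsilon^\sigma$ in the normal case and $\varepsilon^{\sigma/(1+\sigma+\sigma^2)}$ otherwise (Theorem 5.2). A single eigenfunction can give the order $\varepsilon^{1/3}$.

These results confirm the order observed in the first example of [10]. In the second example the true order is $\sqrt\varepsilon$. In the third, a separate argument gives $T\ge1$, whereas the computed times do not exceed $0.623$.

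The approach rests on the first statement. The penalty is taken in a norm one derivative weaker than the energy, so only smooth adjoint states can detect the terminal residual. We show that averaging an adjoint state over short time shifts violates dual optimality only to second order.

To our knowledge, no rate for $(P_\varepsilon)$ has been proved. The results of [9] are conditional: a linear rate implies bounded adjoint states, and these imply strict transversality. For parabolic equations, stability of the optimal time is related to qualified optimality conditions in [3], discretization errors are estimated in [4], and the distance to the target is used as a value function in [2].

Existence of adjoint states under exact controllability is a known separation argument, see [8, 11]. Fattorini [8] also studies how the costate depends on the smoothness of the target when the control acts on the whole state. The closest predecessors of Theorem 3.2 are the theorems of Dehman and Lebeau [6] and of Ervedoza and Zuazua [7] on controls of minimal weighted $L^2$ norm. There the adjoint state solves a linear coercive problem with a prescribed smooth weight. Here the weight is the reciprocal of the norm of the unknown adjoint state on $\omega$, and it may be infinite on a set of positive measure.

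We borrow three further ideas. Comparing a minimizer with its translates is the method of Savaré [13]. Obtaining normality from a monotone value function is Clarke's calmness argument [5]. Spectral descriptions of rates are familiar from linear Tikhonov regularization [12].

Section 2 sets up the dual problem, and Section 3 proves the regularity theorem. Section 4 contains the rates for general $\omega$, and Section 5 treats $\omega=\Omega$. Section 6 returns to the examples of [10].

## 2 Preliminaries

Constants $c,C>0$ may depend on the data, on $\gamma$ and on a fixed multiplier. The symbol $\asymp$ denotes two-sided bounds for small values of the parameter.

### 2.1 Abstract formulation

Let $X=H_0^1(\Omega)\times L^2(\Omega)$, with the energy inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. In $L^2(\omega)$ we write $(\cdot,\cdot)$ and $|\cdot|$. Set

$$A(v_1,v_2)=(v_2,\Delta v_1),\qquad Bu=(0,\chi_\omega u).$$

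The operator $A$ is skew-adjoint with compact inverse, and it generates a unitary group $S(t)$. The norm of $v$ in $L^2\times H^{-1}$ is $\|A^{-1}v\|$. A control is *admissible* if $|u(t)|\le\gamma$ almost everywhere.

The terminal defect, transported back to time zero, is

$$
\xi(\tau,u)=y_0-S(-\tau)z+\int_0^\tau S(-t)Bu(t)\,dt .
$$

For $q\in X$ put $\varphi_q(t)=B^*S(t)q$. This is the restriction to $\omega$ of a free wave with data in $L^2\times H^{-1}$, and $|\varphi_q(t)|\le\|q\|$. It is the adjoint state of [10], whose $\mathbf P^0$ and $\mathbf P^1$ norms are $\|q\|$ and $\|Aq\|$.

Unless stated otherwise we assume:

**(H1)** There is $\tau_0>0$ such that $\|q\|^2\le C\int_0^{\tau_0}|\varphi_q|^2dt$ for all $q\in X$.

**(H2)** $z\in D(A)$ and $T\ge\tau_0$.

For smooth domains, (H1) follows from the geometric control condition [1]. If $\omega=\Omega$, it holds for every $\tau_0>0$, so $T\geq\tau_0$ only means $y_0\neq z$.

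Define

$$
g(\tau,q)=\min_{u\text{ admissible}}\langle\xi(\tau,u),q\rangle=\langle y_0-S(-\tau)z,q\rangle-\gamma\int_0^\tau|\varphi_q|\,dt .
$$

At each time the attainable defects form a convex, weakly compact set. By separation, $\tau$ is feasible for $(P)$ if and only if $g(\tau,\cdot)\le0$, and

$$
d(\tau):=\min_{u\text{ admissible}}\|A^{-1}\xi(\tau,u)\|=\max\{g(\tau,q):q\in D(A),\ \|Aq\|\le1\}.\tag{2.1}
$$

By (H1), $\int_0^{j\tau_0}|\varphi_q|\,dt\ge cj\|q\|$ for $j\in\mathbb N$, so all large times are feasible. The function $d$ is continuous, and $T$ is its first zero.

### 2.2 Multipliers

Put $w=y_0-S(-T)z$. For any optimal control $u^*$,

$$
\Phi(q):=-g(T,q)=\gamma\int_0^T|\varphi_q|\,dt-\langle w,q\rangle=\int_0^T\big(\gamma|\varphi_q|+(u^*,\varphi_q)\big)dt\ge0.\tag{2.2}
$$

With the Hamiltonian $\mathcal H(t,q)=\gamma|\varphi_q(t)|-\langle Az,S(t)q\rangle$ we have

$$
g(\tau,q)=-\Phi(q)+\int_\tau^T\mathcal H(t,q)\,dt.\tag{2.3}
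$$

The function $\mathcal H$ is continuous, and Lipschitz in $q$ uniformly in $t$.

A *multiplier* is a vector $p\ne0$ with $\Phi(p)=0$. For a given multiplier we write

$$r=|\varphi_p|,\qquad G=\{t\in[0,T]:r(t)>0\},\qquad \theta=\varphi_p/r\ \text{ on }G .$$

By (2.2), $u^*=-\gamma\theta$ a.e. on $G$, which is the maximum principle. Moreover $\langle w,p\rangle>0$, so $w\neq0$. Problem $(P)$ is *normal* if some multiplier satisfies $\mathcal H(T,p)=1$. This is the strict transversality condition [10, (5.1)].

**Lemma 2.1.** *If $\|q_n\|=1$ and $\Phi(q_n)\to0$, then a subsequence converges strongly to a multiplier.*

*Proof.* Let $q_n\rightharpoonup p$. Weak lower semicontinuity gives $\Phi(p)=0$, and hence $\int_0^T|\varphi_{q_n}|\to\int_0^T|\varphi_p|$. Since $\varphi_{q_n}(t)\rightharpoonup\varphi_p(t)$ for each $t$, we also have $(|\varphi_p|-|\varphi_{q_n}|)_+\to0$ pointwise and boundedly. Thus $|\varphi_{q_n}|\to|\varphi_p|$ in $L^1(0,T)$, and by boundedness in $L^2(0,T)$. Weak convergence and convergence of norms give $\varphi_{q_n}\to\varphi_p$ in $L^2(0,T;L^2(\omega))$. Now apply (H1). □

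**Proposition 2.2.** *A multiplier exists. For fixed $y_0$ and $z$, problem $(P)$ is normal for almost every $\gamma$ at which (H2) holds.*

*Proof.* Take $\tau_n\uparrow T$ and unit vectors with $g(\tau_n,q_n)>0$. Then $\Phi(q_n)\to0$ by (2.3), and Lemma 2.1 gives a multiplier.

The optimal time is a nonincreasing function of $\gamma$, so it is differentiable almost everywhere. At a point of differentiability choose $L>|T'(\gamma)|$. For small $\delta>0$, the time $\tau=T-L\delta$ is infeasible for the bound $\gamma+\delta$. Hence there is a unit vector $q_\delta$ with

$$\Phi(q_\delta)+\delta\int_0^\tau|\varphi_{q_\delta}|\,dt<\int_{T-L\delta}^T\mathcal H(t,q_\delta)\,dt .$$

By Lemma 2.1, a subsequence tends to a multiplier $p$. Dividing by $\delta$ gives $L\mathcal H(T,p)\ge\int_0^Tr\,dt>0$, and we rescale $p$. □

### 2.3 The regularized problems

Let $(\tau_\varepsilon,u_\varepsilon)$ be any global solution of $(P_\varepsilon)$; one exists by the direct method. Put

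$$h_\varepsilon=T-\tau_\varepsilon,\qquad \xi_\varepsilon=\xi(\tau_\varepsilon,u_\varepsilon),\qquad C_0=\gamma^2T/2 .$$

Comparison with a control attaining $d(T-h)$ gives

$$
h_\varepsilon\ \ge\ h-\frac{d(T-h)^2}{2\varepsilon}-C_0\varepsilon\qquad(0\le h\le T).\tag{2.4}
$$

Comparison with an optimal control of $(P)$ gives

$$
d(\tau_\varepsilon)^2\le\|A^{-1}\xi_\varepsilon\|^2\le2\varepsilon(h_\varepsilon+C_0\varepsilon).\tag{2.5}
$$

In particular $h_\varepsilon\ge-C_0\varepsilon$ and $d(\tau_\varepsilon)\to0$, so $h_\varepsilon\to0$. These facts do not use $T\ge\tau_0$.

### 2.4 A modulus of continuity

Let $v^{(k)}$ be the component of $v\in X$ in the plane spanned by $(e_k,0)$ and $(0,e_k)$. On this plane $S(t)$ is a rotation by the angle $\mu_kt$. For $s>0$ define a norm by

$$K(s,v)^2=\sum_k\min(1,s^2\mu_k^2)\|v^{(k)}\|^2 .$$

Then $K(s,v)\le\|v\|$. As $s\downarrow0$, $K(s,v)\to0$, and $K(s,v)/s$ increases to $\|Av\|$, which is read as $\infty$ if $v\notin D(A)$. With $\delta_h=S(h)-I$ we have

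$$
\tfrac12K(s,v)\le\sup_{0<h\le s}\|\delta_hv\|\le2K(s,v).\tag{2.6}
$$

Indeed, $\|\delta_hv\|^2=\sum4\sin^2(\mu_kh/2)\|v^{(k)}\|^2$. For the lower bound, average over $h\in(0,s)$ and use $1-\frac{\sin x}x\ge\frac18\min(1,x^2)$.

Since $z\in D(A)$ and $w\ne0$,

$$
\rho(\varepsilon)=\varepsilon+K(\sqrt\varepsilon,y_0)^2\asymp K(\sqrt\varepsilon,w)^2 .\tag{2.7}
$$

## 3 Regularity of the adjoint states

Fix a multiplier $p$, and set

$$Q(q)=\int_G\big(|\varphi_q|^2-(\theta,\varphi_q)^2\big)dt .$$

This nonnegative quadratic form measures the part of $\varphi_q(t)$ orthogonal to $\varphi_p(t)$. Factoring the integrand and using (2.2), we obtain

$$
Q(q)\le\frac2\gamma\|q\|\,\Phi(q),\qquad Q(q+ap)=Q(q)\quad(a\in\mathbb R).\tag{3.1}
$$

The form ignores one direction at each time. Weak convergence recovers that direction.

**Lemma 3.1.** *If $q_n\rightharpoonup0$ and $Q(q_n)\to0$, then $\int_G|\varphi_{q_n}|^2dt\to0$.*

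*Proof.* The functions $(\theta(t),\varphi_{q_n}(t))$ tend to zero pointwise and boundedly on $G$. □

**Theorem 3.2.** *Let (H1) and (H2) hold. Every multiplier $p$ satisfies*

$$K(s,p)\le C\,K(s,w)\qquad(0<s\le1).$$

*In particular, if $y_0\in D(A)$, then every multiplier belongs to $D(A)$.*

*Proof.* We have $\varphi_{S(h)p}=\varphi_p(\cdot+h)$ and $\delta_h^*\delta_h=2I-S(h)-S(-h)$. Since $\Phi(p)=0$, it follows that

$$
\Phi(S(h)p)+\Phi(S(-h)p)=\langle\delta_hw,\delta_hp\rangle+\gamma\int_0^h\big[r(T+t)-r(T+t-h)-r(t)+r(t-h)\big]dt .
$$

As $|r(t+h)-r(t)|\le\|\delta_hp\|$ for all real $t$, this gives

$$
\Phi(S(h)p)+\Phi(S(-h)p)\le\big(2\gamma h+\|\delta_hw\|\big)\|\delta_hp\|.\tag{3.2}
$$

Both terms on the left are nonnegative. By (3.1),

$$
Q(\delta_hp)=Q(S(h)p)\le C\big(h+\|\delta_hw\|\big)\|\delta_hp\|.\tag{3.3}
$$

We claim that $\|\delta_hp\|\le C(h+\|\delta_hw\|)$ for small $h>0$. Otherwise there are $h_n\downarrow0$ with

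$$\frac{h_n+\|\delta_{h_n}w\|}{\|\delta_{h_n}p\|}\to0 .$$

Put $q_n=\delta_{h_n}p/\|\delta_{h_n}p\|$. By (3.3), $Q(q_n)\to0$. Since $\|A^{-1}\delta_hp\|\le h\|p\|$, we have $A^{-1}q_n\to0$, and hence $q_n\rightharpoonup0$. Lemma 3.1 gives $\int_G|\varphi_{q_n}|^2\to0$.

It remains to treat $Z=[0,T]\setminus G$, which may have positive measure. If both $t$ and $t+h_n$ lie in $Z$, then $\varphi_{q_n}(t)=0$. Therefore

$$\int_Z|\varphi_{q_n}|^2dt\le\operatorname{meas}\big(Z\setminus(Z-h_n)\big)\to0,$$

by continuity of translations in $L^1(\mathbb R)$. Thus $\int_0^T|\varphi_{q_n}|^2\to0$. This contradicts (H1), because $\|q_n\|=1$ and $T\ge\tau_0$.

The claim, (2.6) and the inequality $K(s,w)\ge sK(1,w)$ prove the theorem. □

**Corollary 3.3.** *For $0<s\le1$, the averages $p^s=\frac1{2s}\int_{-s}^sS(h)p\,dh$ satisfy*

$$\|p^s-p\|+s\|Ap^s\|\le CK(s,w),\qquad \Phi(p^s)\le CK(s,w)^2 .$$

*Proof.* For the first bound use $2sAp^s=S(s)p-S(-s)p$, (2.6) and Theorem 3.2. For the second, apply Jensen's inequality to the convex function $\Phi$ and then use (3.2). □

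There is a partial converse. If $r>0$ a.e. on $(0,T)$, then

$$
w=\gamma\int_0^TS(-t)B\theta(t)\,dt,\tag{3.4}
$$

and a change of variables gives

$$
\|\delta_hw\|\le2\gamma h+\gamma\int_0^{T-h}|\theta(t+h)-\theta(t)|\,dt\qquad(0<h<T).\tag{3.5}
$$

**Lemma 3.4.** *If $1/r\in L^1(0,T)$, then $K(s,p)\asymp K(s,w)$.*

*Proof.* Insert $|\theta(t+h)-\theta(t)|\le2\|\delta_hp\|/r(t)$ in (3.5). Then use (2.6), $K(s,p)\ge sK(1,p)$ and Theorem 3.2. □

## 4 Convergence rates for the regularized optimal time

### 4.1 The upper bound

**Theorem 4.1.** *Let (H1) and (H2) hold, and let $(P)$ be normal. Then, for small $\varepsilon$,*

$$|T-\tau_\varepsilon|\le C\rho(\varepsilon),\qquad \|A^{-1}\xi_\varepsilon\|^2\le C\varepsilon\rho(\varepsilon).$$

*Proof.* By (2.5) it suffices to bound $h_\varepsilon$ when it is positive. Take a multiplier with $\mathcal H(T,p)=1$, and let $s=\sqrt\varepsilon$. For small $\varepsilon$ we have $\mathcal H(t,p^s)\ge\frac12$ on $[\tau_\varepsilon,T]$. By (2.3), Corollary 3.3, (2.7) and (2.5),

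$$
\tfrac12h_\varepsilon-C\rho(\varepsilon)\le g(\tau_\varepsilon,p^s)\le\|A^{-1}\xi_\varepsilon\|\,\|Ap^s\|\le C\sqrt{(h_\varepsilon+C_0\varepsilon)\rho(\varepsilon)} .
$$

Since $\varepsilon\le\rho(\varepsilon)$, Young's inequality gives $h_\varepsilon\le C\rho(\varepsilon)$. □

### 4.2 The first order term

The adjoint state of $(P_\varepsilon)$ corresponds to $p_\varepsilon=\varepsilon^{-1}(A^*A)^{-1}\xi_\varepsilon$. Thus

$$\langle\xi_\varepsilon,q\rangle=\varepsilon\langle Ap_\varepsilon,Aq\rangle\quad(q\in D(A)),\qquad \|A^{-1}\xi_\varepsilon\|=\varepsilon\|Ap_\varepsilon\| .$$

Define, with $\inf\emptyset=\infty$,

$$m=\inf\{\|Ap\|^2:\ p\in D(A)\text{ is a multiplier and }\mathcal H(T,p)=1\}.$$

Since $\mathcal H(T,p)\le C\|Ap\|$, we have $m>0$.

**Theorem 4.2.** *Under (H1) and (H2),*

$$\lim_{\varepsilon\to0}\frac{T-\tau_\varepsilon}\varepsilon=\lim_{\varepsilon\to0}\|Ap_\varepsilon\|^2=m\in(0,\infty].$$

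*If $y_0\in D(A)$, then $m<\infty$ if and only if $(P)$ is normal.*

*Proof.* The last assertion follows from Theorem 3.2.

Write $\varphi_\varepsilon=\varphi_{p_\varepsilon}$. Optimality in $u$ says that $u_\varepsilon(t)$ is the projection of $-\varphi_\varepsilon(t)/\varepsilon$ onto the ball of radius $\gamma$. We use this formula to extend $u_\varepsilon$ continuously to all $t$. Then

$$
0\le\gamma|\varphi_\varepsilon|+(u_\varepsilon,\varphi_\varepsilon)\le\varepsilon\gamma^2/4,\qquad(\varepsilon u_\varepsilon+\varphi_\varepsilon,v-u_\varepsilon)\ge0\quad\text{if }|v|\le\gamma.\tag{4.1}
$$

Consequently, uniformly in $\tau$,

$$
\partial_\tau\langle\xi(\tau,u_\varepsilon),p_\varepsilon\rangle=-\mathcal H(\tau,p_\varepsilon)+O(\varepsilon).\tag{4.2}
$$

Stationarity of the cost at $\tau_\varepsilon>0$ therefore gives $\mathcal H(\tau_\varepsilon,p_\varepsilon)=1+O(\varepsilon)$. Also, (2.5) reads

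$$
\tfrac12\|Ap_\varepsilon\|^2\le h_\varepsilon/\varepsilon+C_0.\tag{4.3}
$$

Suppose that $\|Ap_\varepsilon\|$ is bounded along some sequence. Along a subsequence, $p_\varepsilon\to\bar p\in D(A)$ in $X$ and $u_\varepsilon\rightharpoonup\bar u$ in $L^2(0,T;L^2(\omega))$. By (2.5), $\xi(T,\bar u)=0$, so $\bar u$ is optimal. By (4.1) and (2.2), $\Phi(\bar p)=0$. Moreover $\mathcal H(T,\bar p)=1$. It follows that $\liminf\|Ap_\varepsilon\|^2\ge m$. Together with (4.3), this settles the case $m=\infty$.

Now let $p$ be any competitor in the definition of $m$. By (2.3),

$$
(1+o(1))h_\varepsilon=g(\tau_\varepsilon,p)\le\langle\xi_\varepsilon,p\rangle\le\varepsilon\|Ap_\varepsilon\|\|Ap\|.\tag{4.4}
$$

By (4.3) and (4.4), both $\|Ap_\varepsilon\|$ and $h_\varepsilon/\varepsilon$ are bounded. Along any subsequence of the kind just considered,

$$
\varepsilon\|Ap_\varepsilon\|^2=\langle\xi_\varepsilon-\xi(T,u_\varepsilon),p_\varepsilon\rangle+\int_0^T(u_\varepsilon-\bar u,\varphi_\varepsilon)\,dt .
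$$

The first term is $(1+o(1))h_\varepsilon$ by (4.2). By (4.1), the second is at most

$$\varepsilon\int_0^T(u_\varepsilon,\bar u-u_\varepsilon)\,dt\le\varepsilon\int_0^T(\bar u,\bar u-u_\varepsilon)\,dt=o(\varepsilon).$$

Hence, as $\varepsilon\to0$,

$$\|Ap_\varepsilon\|^2\le h_\varepsilon/\varepsilon+o(1)\le\|Ap_\varepsilon\|\|Ap\|+o(1).$$

Taking the infimum over $p$, and using $\liminf\|Ap_\varepsilon\|^2\ge m$, gives both limits. □

When $m<\infty$, the terminal residual thus supplies a computable correction:

$$T=\tau_\varepsilon+\varepsilon^{-1}\|A^{-1}\xi_\varepsilon\|^2+o(\varepsilon).$$

### 4.3 The lower bound

Call a multiplier $p$ *simple* if $r>0$ a.e. on $(0,T)$ and $Q$ vanishes only on $\mathbb Rp$.

**Lemma 4.3.** *Let $\omega$ be open, let $r>0$ on an open interval $I\subset(0,T)$, and let $Q(q)=0$. Then $\varphi_q$ is a constant multiple of $\varphi_p$ on $I$, or $\theta$ is constant on $I$.*

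*Proof.* We have $\varphi_q=\lambda(t)\varphi_p$ on $I$. For $\psi\in C_c^\infty(\omega)$ put $a_\psi=(\varphi_p,\psi)$ and $b_\psi=(\varphi_q,\psi)=\lambda a_\psi$. The wave equation gives $a_\psi''=a_{\Delta\psi}$ and $b_\psi''=\lambda a_{\Delta\psi}$. So $\lambda$ is locally a quotient of $C^2$ functions, and the Wronskian

$$b_\psi'a_\psi-a_\psi'b_\psi=\lambda'a_\psi^2$$

is constant on $I$ for every $\psi$.

Suppose $\lambda'(t_0)\ne0$ for some $t_0$. Choosing $\psi$ with $a_\psi(t_0)\ne0$ shows that $\lambda'$ has no zero in $I$. Then $|\lambda'|^{1/2}a_\psi$ is constant for every $\psi$. Hence $|\lambda'|^{1/2}\varphi_p$ is constant, and so is $\theta$. □

**Proposition 4.4.** *Let $p$ be a simple multiplier with $\|p\|=1$, and set*

$$\eta(h)=h^2+\int_{T-h}^T(\gamma r+\|Az\|)\,dt .$$

*There is $c_1>0$ such that, for $0<h\le T$ and $s>0$,*

$$
\eta(h)\le c_1K(s,p)^2\quad\Longrightarrow\quad d(T-h)\le C\,\frac{s\,\eta(h)}{K(s,p)}.\tag{4.5}
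$$

*Consequently $h_\varepsilon\ge cK(\sqrt\varepsilon,p)^2-C_0\varepsilon$.*

*Proof.* First, $Q(v)\ge c\|v\|^2$ for $v\perp p$. Otherwise there are unit vectors $v_n\perp p$ with $Q(v_n)\to0$. Any weak limit is orthogonal to $p$ and lies in the kernel of $Q$, so it is zero. Since $G$ has full measure, Lemma 3.1 then contradicts (H1).

Let $q\in D(A)$ satisfy $\|q\|=1$ and $g(T-h,q)>0$. Write $q=ap+v$ with $v\perp p$. By (2.3) and (3.1),

$$0<g(T-h,q)\le-c\|v\|^2+\eta(h)+\gamma h\|v\|\le-\tfrac c2\|v\|^2+C\eta(h).$$

Thus $g(T-h,q)\le C\eta(h)$ and $\|v\|^2\le C\eta(h)$. If $c_1$ is small, then $\|v\|\le\frac14K(s,p)\le\frac14$, and so $|a|\ge\frac34$. Therefore

$$s\|Aq\|\ge K(s,q)\ge|a|K(s,p)-\|v\|\ge\tfrac12K(s,p).$$

By homogeneity, (2.1) now gives (4.5).

For the last assertion note that $\eta(h)\le Ch$. Take $s=\sqrt\varepsilon$ and $h=\delta K(s,p)^2$, with $\delta>0$ small and fixed. Then $d(T-h)^2/(2\varepsilon)\le C\delta h\le h/2$, and (2.4) applies. □

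**Theorem 4.5.** *Let (H1) and (H2) hold, let $\omega$ be open, and let some multiplier satisfy $r>0$ on $[0,T]$. Then $T-\tau_\varepsilon\ge c\rho(\varepsilon)$ for small $\varepsilon$. If in addition $(P)$ is normal, which is automatic for $z=0$, then*

$$T-\tau_\varepsilon\asymp\rho(\varepsilon).$$

*Proof.* If $y_0\in D(A)$, then $\rho(\varepsilon)\asymp\varepsilon$, and the lower bound follows from Theorem 4.2.

Otherwise $w\notin D(A)$, so $\theta$ is not constant, by (3.5). Lemma 4.3 and (H1) show that $p$ is simple. Proposition 4.4, Lemma 3.4 and (2.7) give $h_\varepsilon\ge c\rho(\varepsilon)-C_0\varepsilon$, and here $\rho(\varepsilon)/\varepsilon\to\infty$.

For $z=0$ we have $\mathcal H(T,p)=\gamma r(T)>0$. The upper bound is Theorem 4.1. □

### 4.4 Sharpness

Given $T\ge\tau_0$ and $p\in X$ with $r>0$ a.e. on $(0,T)$, set $z=0$ and define $y_0=w$ by (3.4). The control $-\gamma\theta$ reaches zero at time $T$, and $g(\tau,p)=\gamma\int_\tau^Tr\,dt>0$ for $\tau<T$. So $T$ is the optimal time and $p$ is a multiplier.

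**Remark 4.6 (Every modulus occurs).** Let $\omega$ be open and satisfy (H1). Choose $p^0$ with

$$\varphi_{p^0}=\cos(\mu_1t)e_1+\cos(\mu_2t+\alpha)e_2,$$

where the two cosines have no common zero in $[0,T]$. By analyticity, $e_1$ and $e_2$ are linearly independent on $\omega$. For any $v\in X$, apply the construction to $p=p^0+\delta v$ with $\delta>0$ small. Theorem 4.5 and Lemma 3.4 give

$$T-\tau_\varepsilon\asymp\varepsilon+K(\sqrt\varepsilon,v)^2 .$$

In particular, convergence can be arbitrarily slow for finite energy data.

**Remark 4.7 (The condition $T\ge\tau_0$ cannot be dropped).** Let $\Omega=(0,1)$, $\omega=(\frac12,1)$ and $z=0$. Let $y_0=(f,-f')$, where $f$ is smooth with support $[\frac14,\frac13]$. The right-moving wave has not fully entered $\omega$ before time $\frac14$, so $T\ge\frac14$.

Take a smooth $\zeta$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$, and put

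$$y(x,t)=f(x-t)\,\zeta\Big(\frac{x-1/2}{1/4-t}\Big).$$

On the support of $y$ we have $0\le x-t-\frac14\le2(\frac14-t)$. Hence $y$ and all its derivatives vanish to infinite order at $t=\frac14$. Moreover $y_{tt}-y_{xx}$ is bounded and vanishes for $x<\frac12$.

For all large $\gamma$, therefore, $T=\frac14$ and $d(T-h)=O(h^N)$ for every $N$. By (2.4), $T-\tau_\varepsilon$ decays more slowly than every power of $\varepsilon$, although the data are smooth.

## 5 Control on the whole domain

In this section $\omega=\Omega$ and $\rho(\varepsilon)\asymp\varepsilon^\sigma$ with $0<\sigma\le1$. Equivalently, $K(s,w)\asymp s^\sigma$. The case $\sigma=1$ is the case $y_0\in D(A)$. No assumption on the zeros of $r$ is made.

**Lemma 5.1.** *Let $p$ be a multiplier.*

*(a) $K(s,p)\asymp s^\sigma$. The function $r$ has finitely many zeros in $[0,T]$, and $r(t_0+t)\asymp|t|^\sigma$ at each zero $t_0$.*

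*(b) Either $p$ is simple, or $\sigma=1$ and $\varphi_p$ is a sinusoid times a fixed eigenfunction.*

*Proof.* (a) Write $\varphi_p=\sum\varphi_k(t)e_k$. Each $\varphi_k$ is a sinusoid of frequency $\mu_k$ and amplitude $a_k=\|p^{(k)}\|$. Put

$$L(s,v)^2=s^2\sum_{\mu_ks\le1}\mu_k^2\|v^{(k)}\|^2 .$$

For $R\ge1$ we have $K(Rs,v)^2\le R^2L(s,v)^2+K(s,v)^2$. Taking $R$ large and fixed shows that

$$
K(s,v)\asymp s^\sigma\quad\Longrightarrow\quad L(s,v)\asymp s^\sigma.\tag{5.1}
$$

At a zero $t_0$ of $r$ we have $|\varphi_k(t_0+t)|=a_k|\sin\mu_kt|$, and hence

$$
\tfrac12L(|t|,p)\le r(t_0+t)\le K(|t|,p).\tag{5.2}
$$

In particular $r(t_0+t)\ge c|t|$ for small $t$, so the zeros are isolated.

For $\sigma=1$, Theorem 3.2 gives $K(s,p)\asymp s$. Let $\sigma<1$. By (3.4) and the linear lower bound at each zero,

$$\|w^{(k)}\|\le\gamma\int_0^T\frac{|\varphi_k|}r\,dt\le Ca_k\log(2+\mu_k).$$

Insert this in (5.2) and apply (5.1) to $w$. This gives

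$$r(t_0+t)\ge \frac{c\,|t|^\sigma}{\log(2+1/|t|)} .$$

So $1/r\in L^1(0,T)$, and Lemma 3.4 yields $K(s,p)\asymp s^\sigma$. In both cases (5.1) and (5.2) now give $r(t_0+t)\asymp|t|^\sigma$.

(b) Suppose $Q(q)=0$ with $q\notin\mathbb Rp$. Observability holds on every interval, so by Lemma 4.3, $\theta$ equals a constant $e$ on some interval. There $\varphi_k=(e,e_k)r$. Hence all $k$ with $(e,e_k)\ne0$ have the same frequency. Thus $e$ is an eigenfunction, and $\varphi_p$ is a sinusoid times $e$ for all $t$. By (3.4), $w\in D(A)$. □

**Theorem 5.2.** *Let $\omega=\Omega$, $z\in D(A)$, $y_0\ne z$, and $\rho(\varepsilon)\asymp\varepsilon^\sigma$ with $0<\sigma\le1$. Let $\gamma>0$ be arbitrary.*

*(a) If $(P)$ is normal, then $T-\tau_\varepsilon\asymp\varepsilon^\sigma$.*

*(b) If $(P)$ is not normal and $z=0$, then $T-\tau_\varepsilon\asymp\varepsilon^{\sigma/(1+\sigma+\sigma^2)}$.*

*For every $\Omega$, $\gamma$ and $\sigma$, both cases occur with $z=0$.*

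*Proof.* (a) For $\sigma=1$ use Theorem 4.2. For $\sigma<1$ combine Theorem 4.1, Lemma 5.1 and Proposition 4.4.

(b) Take a multiplier with $\|p\|=1$. Since $\mathcal H(T,p)=\gamma r(T)$, we must have $r(T)=0$. By Lemma 5.1,

$$\int_{T-h}^Tr\,dt\asymp h^{1+\sigma},\qquad\eta(h)\asymp h^{1+\sigma}.$$

We show that

$$
d(T-h)\asymp h^\nu,\qquad\nu=\frac{(1+\sigma)^2}{2\sigma}.\tag{5.3}
$$

For a fixed $\delta>0$, define $s$ by $s^{2\sigma}=\delta h^{1+\sigma}$. By (2.3) and Corollary 3.3,

$$g(T-h,p^s)\ge ch^{1+\sigma}-Cs^{2\sigma}-Chs^\sigma,\qquad\|Ap^s\|\le Cs^{\sigma-1}.$$

For $h\le1$ we have $hs^\sigma\le\sqrt\delta\,h^{1+\sigma}$. If $\delta$ is small, (2.1) therefore gives

$$d(T-h)\ge ch^{1+\sigma}s^{1-\sigma}\ge ch^\nu .$$

If $p$ is simple, take $\delta$ large instead. Then (4.5) applies for small $h$ and gives $d(T-h)\le Ch^\nu$.

If $p$ is not simple, then $\sigma=1$, $\nu=2$ and $\varphi_p=\sin(\mu(T-t))e$, where $e$ is a unit eigenfunction of frequency $\mu$. For $|\alpha|\le\pi$ define unit vectors $q_\alpha$ by

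$$\varphi_{q_\alpha}=\sin(\mu(T-t)+\alpha)\,e .$$

If $\mu T<\pi$, then $q_\alpha$ is a multiplier with $\mathcal H(T,q_\alpha)>0$ for small $\alpha>0$, which is excluded. So $\mu T\ge\pi$. Integrating (2.2) over the last half period gives

$$\Phi(q_\alpha)\ge\frac{2\gamma}\mu\int_0^\pi(\sin(x+\alpha))_-\,dx=\frac{2\gamma}\mu(1-\cos\alpha)\ge c\alpha^2 .$$

Consequently

$$g(T-h,q_\alpha)\le-c\alpha^2+\gamma h(|\alpha|+\mu h)\le Ch^2 .$$

By (3.4), $y_0$ lies in the plane spanned by $(e,0)$ and $(0,e)$, and the $q_\alpha$ form the unit circle of that plane. Restrict the controls to $\mathbb Re$ and apply (2.1) in the plane. This gives $d(T-h)\le Ch^2$ and completes (5.3).

Now (2.5) and (5.3) give $h_\varepsilon\le C\varepsilon^{1/(2\nu-1)}$. The reverse bound follows from (2.4), with $h$ a small multiple of $\varepsilon^{1/(2\nu-1)}$. Finally, $2\nu-1=(1+\sigma+\sigma^2)/\sigma$.

It remains to give examples. For $\sigma<1$, Weyl's law provides indices $k_j$ with $2\le\mu_{k_{j+1}}/\mu_{k_j}\le C$. Define $p$ by

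$$\varphi_p=\sum_j\mu_{k_j}^{-\sigma}\sin(\mu_{k_j}(T-t))\,e_{k_j}.$$

Then $K(s,p)\asymp s^\sigma$, and $1/r$ is integrable by (5.1) and (5.2). The construction of Section 4.4 and Lemma 3.4 give data with $\rho(\varepsilon)\asymp\varepsilon^\sigma$. The multiplier $p$ is simple, so by (3.1) every multiplier is proportional to it. As $r(T)=0$, this is case (b). Remark 4.6 with $v=p$ gives case (a).

For $\sigma=1$, Remark 4.6 with $v=0$ gives case (a). For case (b), use the construction with $\varphi_p=\sin(\mu_1t)e_1$ and $T=\pi/\mu_1$. This gives

$$y_0=(-2\gamma\mu_1^{-2}e_1,\,0).$$

For every multiplier $q$, the function $\varphi_q$ is $e_1$ times a sinusoid that is nonnegative on the half period $[0,T]$. It therefore vanishes at $T$. □

## 6 The test examples of Kunisch and Wachsmuth

In [10, Section 5.2] one has $\Omega=(0,1)^2$, $z=0$ and $y_1=x_1x_2(1-x_1)(1-x_2)$. The remaining data are as follows.

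| Example | $\omega$ | $y_2$ | Observed order |
|---|---|---|---|
| 1 | $\Omega$ | $0$ | $\varepsilon$ |
| 2 | $\Omega$ | $x_1^2+x_2^2$ | $\varepsilon$ |
| 3 | $\Omega\setminus[0,\frac12]^2$ | $0$ | $\sqrt\varepsilon$ |

The velocity in Example 2 is printed as $x_1^2+y_2^2$ in the report, which we read as a misprint. The experiments also change the ratio of the two weights in $(P_\varepsilon)$ by a fixed factor. This affects only the constants in our proofs.

**Proposition 6.1.** *The following holds for every $\gamma>0$.*

*(a) Example 1 is normal, and $(T-\tau_\varepsilon)/\varepsilon$ has a finite positive limit.*

*(b) Example 2 is normal, $T-\tau_\varepsilon\asymp\sqrt\varepsilon$, and $\|Ap_\varepsilon\|\to\infty$.*

*(c) In Example 3, no time $\tau<1$ is feasible.*

*Proof.* We use $e_{jk}=2\sin(j\pi x_1)\sin(k\pi x_2)$ and $\mu_{jk}=\pi\sqrt{j^2+k^2}$. The coefficient $(y_1,e_{jk})$ is nonzero exactly when $j$ and $k$ are both odd.

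In Example 1, $y_0\in D(A)$, so $\sigma=1$. In Example 2, $|(y_2,e_{jk})|\le C/(jk)$ for all $j,k$, and

$$(y_2,e_{jk})=-\frac4{\pi^2jk}\qquad(j\text{ even},\ k\text{ odd}).$$

Since $\sum_j\min(1,s^2j^2)j^{-2}\asymp s$, we get $K(s,y_0)^2\asymp s$, so $\sigma=\frac12$. By Theorems 4.2 and 5.2, only normality remains to be proved in (a) and (b).

Suppose that a multiplier has $r(T)=0$. Write

$$\varphi_p(T-t)=\sum a_{jk}\sin(\mu_{jk}t)e_{jk},\qquad R(t)=r(T-t).$$

With $\mu=\mu_{jk}$, formula (3.4) reads

$$
\begin{aligned}
(y_2,e_{jk})&=\gamma a_{jk}\,(J\cos\mu T+I\sin\mu T),\\
-\mu(y_1,e_{jk})&=\gamma a_{jk}\,(J\sin\mu T-I\cos\mu T),
\end{aligned}\tag{6.1}
$$

where

$$I=\int_0^T\frac{\sin^2\mu t}{R(t)}\,dt,\qquad J=\int_0^T\frac{\sin\mu t\cos\mu t}{R(t)}\,dt .$$

In particular $a_{11}a_{13}\ne0$. As $\mu_{13}/\mu_{11}=\sqrt5$ is irrational, $R$ has no positive zero. By Lemma 5.1, $R(t)\asymp t^\sigma$ on $(0,T]$.

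We claim that $J/I\to0$ as $\mu\to\infty$. In Example 2 this follows from the Riemann–Lebesgue lemma. In Example 1, $I\ge c\log\mu$, and $R$ is Lipschitz by Theorem 3.2. Splitting the integral at $t=1/\mu$ and integrating by parts on $(1/\mu,T)$ gives $J=O(1)$.

In Example 1, (6.1) now gives $\sin\mu_{jk}T\to0$ along odd $j,k$. In Example 2, it gives $\cos\mu_{jk}T\to0$ along even $j$ and odd $k$. In both cases $\sin2\mu_{jk}T\to0$ along a fixed parity class.

This is impossible, because every large $x$ is within $O(x^{-1/2})$ of some $\sqrt{j^2+k^2}$ from that class. To see this, choose $j\in(x-2,x]$, and then $k$ within distance $2$ of $\sqrt{x^2-j^2}$. Hence $r(T)>0$, and $(P)$ is normal.

(c) Suppose that $\tau<1$ is feasible, and extend the state oddly in $x_1$ and $x_2$. It solves the free wave equation for $x\in(-\frac12,\frac12)^2$. By finite speed of propagation from $t=\tau$, it vanishes near $(x,t)=(0,\tau/2)$. By finite speed of propagation from $t=0$, it agrees there with the uncontrolled solution $\bar y$.

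The function $v=\partial_1\partial_2\bar y$ has zero initial velocity and initial value $(1-2|x_1|)(1-2|x_2|)$ on $(-1,1)^2$. The mean of this value over the circle of radius $\varrho<1$ about the origin is $1-\frac8\pi\varrho+\frac4\pi\varrho^2$. Poisson's formula shows that $v$ is continuous and that

$$v(0,t)=1-4t+\frac8\pi t^2\qquad(0\le t<1).$$

This polynomial vanishes on no interval, a contradiction. □

In Example 2 the initial velocity does not vanish on the boundary, and this costs half an order. The effect comes from arbitrarily high frequencies, so it need not be visible on a fixed mesh. In Example 3 the last computed time, $0.623$, served as the reference value for $T$. By (c) it cannot play that role, and the observed order does not measure the error $T-\tau_\varepsilon$.

## 7 Concluding remarks

The loss of order for rough data in the normal case is caused by the weak norm in the penalty. If the energy norm is used instead, the proof of Theorem 4.1 applies with $p$ in place of $p^s$. Under (H1), (H2) and normality, it then gives $|T-\tau_\varepsilon|=O(\varepsilon)$ for all finite energy initial states.

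We have not determined the rate in Example 3, nor the exact rate for abnormal problems with $\omega\ne\Omega$ or $z\ne0$. Below the observability time, Remark 4.7 shows that smoothness of the data alone gives no algebraic rate.

## References

[1] C. Bardos, G. Lebeau, and J. Rauch. Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary. *SIAM J. Control Optim.*, 30:1024–1065, 1992.

[2] L. Bonifacius and K. Kunisch. Time-optimality by distance-optimality for parabolic control systems. arXiv:1809.01965, 2018.

[3] L. Bonifacius and K. Pieper. Strong stability of linear parabolic time-optimal control problems. *ESAIM Control Optim. Calc. Var.*, 25, 2019.

[4] L. Bonifacius, K. Pieper, and B. Vexler. Error estimates for space-time discretization of parabolic time-optimal control problems with bang-bang controls. arXiv:1809.04886, 2018.

[5] F. H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, New York, 1983.

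[6] B. Dehman and G. Lebeau. Analysis of the HUM control operator and exact controllability for semilinear waves in uniform time. *SIAM J. Control Optim.*, 48:521–550, 2009.

[7] S. Ervedoza and E. Zuazua. A systematic method for building smooth controls for smooth data. *Discrete Contin. Dyn. Syst. Ser. B*, 14:1375–1401, 2010.

[8] H. O. Fattorini. *Infinite Dimensional Linear Control Systems: The Time Optimal and Norm Optimal Problems*. Elsevier, Amsterdam, 2005.

[9] K. Kunisch and D. Wachsmuth. On time optimal control of the wave equation, its regularization and optimality system. *ESAIM Control Optim. Calc. Var.*, 19:317–336, 2013.

[10] K. Kunisch and D. Wachsmuth. On time optimal control of the wave equation and its numerical realization as parametric optimization problem. SFB-Report 2012-013, Graz, 2012; *SIAM J. Control Optim.*, 51:1232–1262, 2013. Numbering and numerical values refer to the report.

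[11] J. Lohéac and M. Tucsnak. Maximum principle and bang-bang property of time optimal controls for Schrödinger-type systems. *SIAM J. Control Optim.*, 51:4016–4038, 2013.

[12] A. Neubauer. On converse and saturation results for Tikhonov regularization of linear ill-posed problems. *SIAM J. Numer. Anal.*, 34:517–527, 1997.

[13] G. Savaré. Regularity results for elliptic equations in Lipschitz domains. *J. Funct. Anal.*, 152:176–201, 1998.
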